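\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Low-codimension decoupling of bilinearly indexed\\ and general Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

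Let $g$ be a centered Gaussian vector of any dimension with covariance $I/n$, and let $T$ be a subset of the unit ball with $\E\sup_{t\in T}|\ip tg|\le C$. We prove that every event of probability at least $e^{-Cn}$ can be made to occur, up to a mean error $\eps$ in the process indexed by $T$, by prescribing at most $kn$ linear functionals of $g$. The constant $k$ depends only on $C$ and $\eps$, and is not explicit. For a Gaussian matrix with sides at most $n$, with errors measured in operator norm, boundedly many matrix--vector products suffice. The same holds for tensors of a fixed order.

Two consequences hold for large $n$. A solution selected by any rule among $e^{Cn}$ candidates can be quietly planted, up to the same error. Every event can be covered, apart from a set of probability $e^{-Cn}$, by cylinders over balls of dimension at most $kn$ whose probabilities add up to at most $e^{\eps n}$ times the probability of its $\eps$-neighborhood.

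\bigskip\noindent{\bf Index Terms: Gaussian processes; comparison principles; decoupling; quiet planting; union bounds}.

\section{Introduction}

Comparison is the standard way to evaluate an optimization problem with Gaussian data. The principles of Slepian \cite{Slep} and Gordon \cite{Gor} bound a problem driven by the bilinear process $y^TGx$ by one in which the matrix $G$ is replaced by two vectors. Stojnic's fully lifted interpolation \cite{St1} uses a finite hierarchy of vectors instead. Its aim is an exact decoupling for arbitrary index sets, in both max and minmax problems, and exactness is deduced in \cite{St2} under additional stationarity assumptions. For product and spherical spin spaces, exact formulas have since been proved for non-convex spin glasses \cite{CIM,CM1,BM,CHI,CCM} and for perceptrons \cite{OAI,CM2}. A parallel line of work conditions the disorder on its action on finitely many vectors and treats the remainder as fresh \cite{Bol,Sub,DS,Hua,HS}. In all these works the relevant vectors come from the structure of the model.

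We show that the sufficiency of finitely many vectors is a property of the Gaussian measure itself. Let $G$ be an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries, and let $\cA$ be \emph{any} event of probability at least $e^{-Cn}$. Then there are orthogonal projections $\Pi_1,\Pi_2$ of corank at most $k=k(C,\eps)$ and a matrix $A$ with $\Pi_1A\Pi_2=0$ such that
\begin{equation}\label{eq:intro}
\E\,\dist_{\rm op}\big(A+\Pi_1G\Pi_2,\ \cA\big)\le\eps .
\end{equation}
The matrix in (\ref{eq:intro}) is $G$ conditioned on at most $k$ left and $k$ right matrix--vector products. No convexity, symmetry, or product structure is assumed. We derive (\ref{eq:intro}) and its tensor version (Theorem \ref{thm:tensor}) from a result for every Gaussian process with variances at most $1/n$ and expected supremum norm at most $C$. There the conditioning is on $kn$ linear functionals, whatever the ambient dimension (Theorem \ref{thm:main}).

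For large $n$ this has consequences for two common methods. One is quiet planting \cite{AC,KZ}, where a solution is drawn first and a typical-looking instance is built around it. Theorem \ref{thm:quiet} shows that, up to an error $\eps$, this is possible for every rule that selects one of $e^{Cn}$ candidates, provided $kn$ linear functionals are planted along with the solution. The other is the union bound. Theorem \ref{thm:cover} shows that a union bound over $kn$-dimensional cylinders recovers the probability of every event, up to a factor $e^{\eps n}$, an $\eps$-enlargement of the event, and an exceptional set of probability $e^{-Cn}$. These results are structural. They do not evaluate particular limits or verify the assumptions of \cite{St2}.

The closest general result that we know is Eldan's \cite{Eld}. It approximates a measure by a mixture of translates of the Gaussian when the gradients of its log-density have small Gaussian width. In spin glasses that width is comparable to the relative entropy, and in this regime translates no longer suffice. Austin \cite{Aus} decomposes arbitrary measures on product spaces into concentrated ones, without identifying the components. Unruh's presampling \cite{Unr} replaces bounded information about a random oracle by the fixing of some entries, for tests that make few queries. Our tests may read the whole process. Talagrand's majorizing measure theorem \cite{Tal87,Tal10} covers by half-spaces the event that a supremum exceeds a large multiple of its mean. The expectation threshold theorems \cite{FKNP,PP} give covers of monotone events in discrete product spaces, with a logarithmic loss in the threshold. At the price of cylinders and an exceptional set, Theorem \ref{thm:cover} has an arbitrarily small loss and needs no monotonicity.

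The proof proceeds by levels. In Section \ref{sec:first}, a quarter period of Hamiltonian Monte Carlo \cite{DKPR} replaces the given measure by Lipschitz images of the Gaussian. Section \ref{sec:second} passes to polynomials and shows that the relevant part of the derivative of a polynomial lies in a small subspace, which can be read from a polynomial of lower degree. Section \ref{sec:all} iterates this step. Induction on the degree is familiar from regularity lemmas for polynomials \cite{GT,DeS}, and tangent spaces play a related role in \cite{CoM}. A link between low-degree polynomials and matrix--vector iterations appears, for rank-one estimation, in \cite{MW}. Sections \ref{sec:tensor} and \ref{sec:ex} treat multilinear processes and examples.

\section{A slice comparison form -- first level of decoupling}\label{sec:first}

Let $n,N\ge1$ be integers and let $\gamma=\mathcal N(0,I_N/n)$. The letters $g,g'$ denote vectors with law $\gamma$, and $g'$ is always independent of everything else. We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, $P_H$ and $P_H^\perp$ for the projections onto a subspace $H$ and its complement, $\partial F$ for a Jacobian, and $\KL(\mu)$ for relative entropy with respect to $\gamma$. All events are Borel, $C\ge1$, and $\eps\in(0,1)$. For a nonempty $T\subset B$ set
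\[
\|v\|_T=\sup_{t\in T}|\ip tv|,\qquad w(T)=\E\|g\|_T,\qquad
\dist_T(v,\cA)=\inf_{v'\in\cA}\|v-v'\|_T,\qquad \cA^\eps=\{v:\dist_T(v,\cA)\le\eps\}.
\]
Every seminorm bounded by $|\cdot|$ has this form. A function $f$ is \emph{$T$-Lipschitz} if $|f(v)-f(v')|\le\|v-v'\|_T$. Let $\cW_T(\mu,\mu')$ be the minimum of $\E\|v-v'\|_T$ over couplings of $\mu$ and $\mu'$. By Kantorovich duality \cite{Vil}, it equals the supremum of $\int f\,d(\mu-\mu')$ over $T$-Lipschitz $f$.

A \emph{$k$-slice} is a pair $\tau=(H,a)$, where $H$ is a subspace with $\dim H\le kn$, $a\in H$, and $|a|\le k$. It carries the measure
\[
\gamma_\tau=\Law(a+P_H^\perp g),
\]
which is $\gamma$ conditioned on $P_Hg=a$. A \emph{$C$-source} is a random pair $(x,u)$, with $x$ finitely valued and $u\in\R^N$, such that
\[
\E\KL\big(\Law(u\mid x)\big)\le Cn .
\]
Two cases matter. In the first, $x$ is constant and $u$ has law $\gamma(\cdot\mid\cA)$ with $\gamma(\cA)\ge e^{-Cn}$. In the second, $u$ has law $\gamma$ and $x$ takes at most $e^{Cn}$ values. Our goal is to compare every source with a mixture of slices.

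We use five standard facts. For the first four see \cite{LT,Jan}. The last is the Lasry--Lions regularization \cite{LL,AA}.
\begin{itemize}
\item[(G1)] If $f$ is $1$-Lipschitz, then $\E e^{\lambda(f(g)-\E f(g))}\le e^{\lambda^2/(2n)}$ for all real $\lambda$.
\item[(G2)] For a seminorm $h$ and an $N\times N$ matrix $A$, $\E h(Ag)\le\|A\|_{\rm op}\E h(g)$.
\item[(G3)] The set $T$ contains a Euclidean $\eta$-net with at most $\exp(cnw(T)^2/\eta^2)$ points, where $c$ is absolute.
\item[(G4)] A vector-valued polynomial $Q$ of degree at most $d$ satisfies $\E\|\partial Q(g)\|_{\rm HS}^2\le dn\,\E|Q(g)|^2$ and $\E|Q(g)|^4\le9^d(\E|Q(g)|^2)^2$.
\item[(G5)] If $f$ is $1$-Lipschitz and $\eta>0$, there is a $1$-Lipschitz $\psi$ with $f-\eta\le\psi\le f$ whose gradient is $\eta^{-1}$-Lipschitz.
\end{itemize}

\subsection{Handling one test function}

Fix $\eta\in(0,1)$ and put $\beta=C/\eta$. Let $\KL(\mu)<\infty$, let $f$ be $1$-Lipschitz, and take $\psi$ from (G5). Let $\pi$ be the probability measure proportional to $e^{n\beta\psi}\gamma$. The inequality $\KL(\pi)\ge0$ and the Gibbs variational principle give
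\[
n\beta\int\psi\,d\pi\ \ge\ \log\int e^{n\beta\psi}d\gamma\ \ge\ n\beta\int\psi\,d\mu-\KL(\mu).
\]
Therefore $\int f\,d\pi\ge\int f\,d\mu-\eta-\KL(\mu)/(n\beta)$.

Consider the equation $\ddot q=-q+\beta\nabla\psi(q)$. Its vector field is Lipschitz, and its flow preserves volume and the energy $\frac12|q|^2-\beta\psi(q)+\frac12|\dot q|^2$. Hence it preserves the law $\pi\otimes\gamma$ of $(q,\dot q)$. Variation of constants gives
\[
q(t)=q(0)\cos t+\dot q(0)\sin t+\beta\int_0^t\sin(t-s)\nabla\psi(q(s))\,ds .
\]
At $t=\pi/2$ the first term vanishes, so $q(\pi/2)=\dot q(0)+F(\dot q(0))$ for a map $F$ that depends on $q(0)$. The bound $|\nabla\psi|\le1$ and Gronwall's inequality give
\begin{equation}\label{eq:F}
|F|\le\beta,\qquad {\rm Lip}(F)\le e^{2\beta/\eta}.
\end{equation}
Start the flow from $\pi\otimes\gamma$. Then $q(\pi/2)$ has law $\pi$, so some value of $q(0)$ yields a map $F$ with
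\begin{equation}\label{eq:one}
\E f(g+F(g))\ge\int f\,d\mu-\eta-\frac{\KL(\mu)}{n\beta}.
\end{equation}

\subsection{Handling all test functions at once}

The finite mixtures of the laws of $g+F(g)$, with $F$ as in (\ref{eq:F}), form a convex set. The distance $\cW_B$ comes from a norm on signed measures of mass zero with finite first moment, and the dual unit ball consists of the $1$-Lipschitz functions modulo constants. By the Hahn--Banach theorem and (\ref{eq:one}), some such mixture is within $2\eta+\KL(\mu)/(n\beta)$ of $\mu$. This completes the first level.

\begin{proposition}\label{prop:lip}
Let $(x,u)$ be a $C$-source and $\eta\in(0,1)$. There are a finitely valued random variable $\omega$ that determines $x$, and maps $F_\omega$ satisfying (\ref{eq:F}), such that for $g$ independent of $\omega$,
\[
\E\,\cW_B\big(\Law(u\mid x),\Law(g+F_\omega(g)\mid x)\big)\le3\eta .
\]
\end{proposition}
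\begin{proof}
Apply the preceding argument to each $\mu=\Law(u\mid x)$, let $\omega$ record $x$ and the component of the mixture, and average over $x$.
\end{proof}

\section{Second level of decoupling -- polynomial observations}\label{sec:second}

We now work with a sequence of $C$-sources. The numbers $n,N$ and all other objects depend on an index, which we suppress. A \emph{constant} is a number that does not depend on the index. The symbol $\lim$ denotes the limit along a fixed free ultrafilter. We do not assume that $n\to\infty$. Fix $\eta$, and take $\omega$ and $F=F_\omega(g)$ from Proposition \ref{prop:lip}.

A \emph{list} is a family of nonempty sets $\cL_\omega$, each with at most $e^{Kn}$ elements, for some constant $K$. A random object is \emph{simple} if it almost surely belongs to $\cL_\omega$ for some list. For a random vector $M$ with $\E|M|$ bounded, define
\[
[M]=\sup\big\{\lim\E\|M\|_{T_\omega}:\ T_\omega\subset B\text{ is a list}\big\}.
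\]
This is a seminorm, and it satisfies
\begin{equation}\label{eq:bracket}
[M]\le\lim\E|M|,\qquad [PM]\le[M],\qquad \lim\E\|M\|_T\le[M].
\end{equation}
In the second inequality $P$ is any simple orthogonal projection, however it is correlated with $M$. It holds because the possible vectors $Pt$, $t\in T_\omega$, form a list. In the third, $T\subset B$ is any sequence of sets with bounded $w(T)$. It follows by replacing $T$ with the nets from (G3).

An \emph{observation of degree $d$} is a vector
\[
Y=Q_\omega(g)+\zeta .
\]
Here $Q_\omega$ is a vector-valued polynomial of degree at most $d$, the quantity $\max_\omega\E_g|Q_\omega(g)|^2$ is bounded by a constant, and the noise $\zeta\sim\mathcal N(0,I/n)$ is independent of $(\omega,g)$. Different observations have independent noises, so two observations of degree $d$ concatenate to a third. The \emph{score} of $Y$ is
\[
S=\partial Q_\omega(g)^T\zeta\in\R^N .
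\]
A random subspace is \emph{read from $Y$} if it is a function of $(\omega,Y)$, is simple, and has dimension at most $Kn$ for a constant $K$.

\subsection{A Lipschitz decoder}

We need a form of the Johnson--Lindenstrauss lemma \cite{JL}. Let $\cK$ be the convex hull of a set $\cL$ of at most $e^{Kn}$ vectors of norm at most $K$. Let $\ell\ge1$ be an integer, $m=\ell n$, and $\sigma=\ell^{-1/2}$. Let $J$ be an $m\times N$ matrix with independent $\mathcal N(0,1/m)$ entries. Define the decoder
\[
D(r)=\mathop{\rm argmin}_{v\in\cK}\big(|Jv-r|^2+|v|^2\big),\qquad r\in\R^m .
\]
The pair $(JD(r),D(r))$ is the nearest point to $(r,0)$ in the convex set $\{(Jv,v):v\in\cK\}$. Hence $D$ is $1$-Lipschitz for every $J$.

Fix $M\in\R^N$ and $\nu\in\R^m$, and take $r=JM+\nu$. After subtracting $|r|^2$, the objective differs on $\cK$ from $2|v|^2-2\ip vM$ by at most
\[
\Delta=\max_{s,s'\in\cL}|\ip{Js}{Js'}-\ip s{s'}|+2\max_{s\in\cL}|\ip{Js}{JM}-\ip sM|+2\max_{s\in\cL}|\ip{Js}\nu| .
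\]
The function $2|v|^2-2\ip vM$ is minimized on $\cK$ at the nearest point $v^*=\Proj_\cK(M/2)$, and exceeds its minimum by at least $2|v-v^*|^2$. Thus $|D(r)-v^*|^2\le\Delta$. Bernstein's inequality and a union bound then give, with $C_K$ depending only on $K$,
\begin{equation}\label{eq:dec}
\E_J\big|D(JM+\nu)-\Proj_\cK(M/2)\big|^2\le C_K\,(1+|M|+|\nu|)\,\sigma .
\end{equation}

\subsection{Handling the shift $F$}

Let $e_0$ be the infimum of $\lim\E\dist_B(F,\conv\cL_\omega)^2$ over all lists of vectors whose norms are bounded by a constant. Choose a list that comes within $\eta^2$ of $e_0$. Put $\cK_\omega=\conv\cL_\omega$ and $\bar F=\Proj_{\cK_\omega}F$. For any list $T_\omega\subset B$, the points $s\pm\eta t$ with $s\in\cL_\omega$, $t\in T_\omega$ form a competing list. Consequently
\[
e_0\le(e_0+\eta^2)-2\eta\lim\E\|F-\bar F\|_{T_\omega}+\eta^2,
\]
which shows that $[F-\bar F]\le\eta$.

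We next approximate $\bar F$ by a polynomial, using the Maurey--Pisier rotation \cite{Pis}. Fix $\omega$ and let $h(v)=\max_{s\in\cL_\omega}|\ip sv|$. By (G1), $\E h(g)$ is bounded by a constant. Also $|v-v'|^2\le2h(v-v')$ for $v,v'\in\cK_\omega$. Put $g_\theta=g\cos\theta+g'\sin\theta$. The vector $g_\theta$ and its derivative in $\theta$ are independent with law $\gamma$. If $\bar F_j$ is the Hermite component of $\bar F$ of degree $j$, then
\begin{align*}
\sum_j2(1-\cos^j\theta)\,\E|\bar F_j|^2&=\E|\bar F(g_\theta)-\bar F(g)|^2\le2\,\E h\big(\bar F(g_\theta)-\bar F(g)\big)\\
&\le2\theta\,\E h\big(\partial\bar F(g)g'\big)\le2\theta e^{2\beta/\eta}\,\E h(g),
\end{align*}
by (\ref{eq:F}) and (G2). Choose a constant $\theta\in(0,1)$ that makes the right side at most $\eta^2$, and then a constant $d\ge1$ with $\cos^d\theta\le1/2$. The polynomial $Q=\sum_{j\le d}\bar F_j$ satisfies $\E|Q-\bar F|^2\le\eta^2$.

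Finally, let $D$ be the decoder of $\cK_\omega$ and set
\[
Y=2\sigma^{-1}JQ(g)+\zeta,\qquad \tilde F=D(\sigma Y).
\]
Since $\E|\sigma\zeta|^2=1$, a large constant $\ell$ in (\ref{eq:dec}) gives $\E|\tilde F-\Proj_{\cK_\omega}Q|^2\le\eta^2/3$. For each $\omega$, Markov's inequality lets us fix a value of $J$ for which this error is at most $\eta^2$ and $\E|JQ|^2\le3\E|Q|^2$. Then $Y$ is an observation of degree $d$.

\begin{proposition}\label{prop:shift}
There are a constant $d\ge1$, an observation $Y$ of degree $d$, and a function $\tilde F$ of $(\omega,Y)$, with norm bounded by a constant, such that $[F-\tilde F]\le3\eta$.
\end{proposition}
\begin{proof}
Add the three errors above, using $|\Proj_{\cK_\omega}Q-\bar F|\le|Q-\bar F|$ and (\ref{eq:bracket}).
\end{proof}

\subsection{Handling the score $S$}

This is the central step. Let $Y=Q_\omega(g)+\zeta$ be any observation of degree $d\ge1$. Write $L=\partial Q_\omega(g)^T$, so that $S=L\zeta$. By (G4), $\E|S|^2\le b$ for a constant $b>0$, and $\E|S|^4$ is bounded. Fix $\kappa\in(0,1)$ and put $c_0=\kappa^4/(25b)$.

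Consider all pairs $(Y',H)$ in which $Y'$ is an observation of degree $d-1$ and $H$ is read from $Y'$. Choose one for which $\lim\E|P_HS|^2$ is within $c_0/3$ of its supremum. We claim that $[P_H^\perp S]\le\kappa$. Suppose instead that
\begin{equation}\label{eq:contra}
\lim\E\|P_H^\perp S\|_{T_\omega}>\kappa
\end{equation}
for a list $T_\omega\subset B$. We will enlarge $H$ by a tangent space of a decoder.

\medskip\noindent\underline{\textbf{\emph{Finding a new subspace}}}\smallskip

Introduce four further independent objects: a copy $\xi$ of $\zeta$, a matrix $J$ as in (\ref{eq:dec}), a noise $\zeta''\sim\mathcal N(0,I_m/n)$, and a vector $\chi$ uniform on $[0,n^{-1/2}]^m$. Set
\[
M=L\xi,\qquad Y''=\sigma^{-1}JM+\zeta'',\qquad r=\sigma(Y''+\chi),\qquad \cK=\conv(\pm P_H^\perp T_\omega).
\]
Let $D$ be the decoder of $\cK$. It depends on $(\omega,H,J)$ and not on $\xi$ or $\zeta$.

The point $v^*=\Proj_\cK(M/2)$ maximizes $\ip vM-|v|^2$ on $\cK$. Testing with $v=\pm\frac\kappa2P_H^\perp t$ gives
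\[
\ip{v^*}M\ge\frac\kappa2\|P_H^\perp M\|_{T_\omega}-\frac{\kappa^2}4 .
\]
The triples $(\omega,H,M)$ and $(\omega,H,S)$ have the same law, so (\ref{eq:contra}) gives $\lim\E\ip{v^*}M\ge\kappa^2/4$. Also $r=JM+\nu$ with $\nu=\sigma(\zeta''+\chi)$ and $\E|\nu|^2\le2$. By (\ref{eq:dec}), a large constant $\ell$ ensures
\[
\lim\E\ip{D(r)}M\ge\kappa^2/5 .
\]

Since $\nu$ has a density, $D$ is almost surely differentiable at $r$. Let $H'$ be the range of $\partial D(r)$, and let $H'=\{0\}$ where the derivative does not exist. Then $\dim H'\le\ell n$. Moreover $H'\perp H$, because $D$ takes values in $H^\perp$. Gaussian integration by parts in $\xi$ gives
\[
\E\ip{D(r)}M=\frac1n\E\tr\big(L^T\partial D(r)JL\big)=\E\ip S{\partial D(r)JS}\le\E\,|P_{H'}S|\,|JS| .
\]
The second equality uses that $\zeta$ is independent of $(L,J,\partial D(r))$, and the inequality uses $\|\partial D\|_{\rm op}\le1$. As $\E|JS|^2=\E|S|^2\le b$, the Cauchy--Schwarz inequality yields
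\begin{equation}\label{eq:gain}
\lim\E|P_{H'}S|^2\ge c_0 .
\end{equation}

\medskip\noindent\underline{\textbf{\emph{Reading the new subspace from an observation}}}\smallskip

Let $\chi'$ be an independent copy of $\chi$, and round each coordinate of $Y''$ upward to the lattice $\chi'+n^{-1/2}\mathbb Z^m$. The rounding error is uniform on $[0,n^{-1/2}]^m$ and independent of all variables other than $\chi'$. We may therefore take it as $\chi$, so that $r/\sigma$ is a lattice point.

Reset $H'$ to $\{0\}$ on the event that $|Y''|>R$ or $\E(|Y''|^2\mid\omega,J,\xi)>R^2$. This event has probability at most $2\ell(b+1)/R^2$. Since $\E|S|^4$ is bounded, a large constant $R$ preserves (\ref{eq:gain}) with $c_0/2$ in place of $c_0$. Fix a value of $(J,\xi,\chi')$ for which the conditional mean of $|P_{H'}S|^2$ is at least its overall mean. For those $\omega$ with $\E(|Y''|^2\mid\omega,J,\xi)>R^2$, replace $Y''$ by pure noise, keeping $H'=\{0\}$.

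With $J$ and $\xi$ fixed, $JL\xi$ is a polynomial in $g$ of degree at most $d-1$. Thus $Y''$ is an observation of degree $d-1$. A volume comparison shows that at most $e^{Kn}$ lattice points arise from $|Y''|\le R$, for a constant $K$. Hence $H\oplus H'$ is read from $(Y',Y'')$. It increases $\lim\E|P_HS|^2$ by at least $c_0/2$, contrary to the choice of $H$.

\begin{proposition}\label{prop:score}
Let $S$ be the score of an observation of degree $d\ge1$, and let $\kappa\in(0,1)$. There are an observation $Y'$ of degree $d-1$ and a subspace $H$ read from $Y'$ such that $[P_H^\perp S]\le\kappa$.
\end{proposition}
\begin{proof}
We have just shown that (\ref{eq:contra}) is impossible for the chosen pair $(Y',H)$.
\end{proof}

\section{All levels of decoupling}\label{sec:all}

\subsection{Successive lowering of the degree}

Let $Y_d$ be the observation from Proposition \ref{prop:shift}. Applying Proposition \ref{prop:score} $d$ times gives observations $Y_{d-1},\dots,Y_0$, where $Y_j=Q_j(g)+\zeta_j$ has degree $j$ and score $S_j$. It also gives subspaces $H_j$, read from $Y_{j-1}$, with $[P_{H_j}^\perp S_j]\le\eta/d$. The last score $S_0$ is zero. The subspace $H=H_1+\dots+H_d$ is simple and $P_H^\perp=P_H^\perp P_{H_j}^\perp$, so (\ref{eq:bracket}) gives
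\begin{equation}\label{eq:scores}
\big[P_H^\perp(S_0+\dots+S_d)\big]\le\eta .
\end{equation}

A standard semigroup argument turns a small score into closeness to the Gaussian. Let $\mu\propto e^{n\phi}\gamma$, where $\phi$ is a polynomial bounded above. Let $U_s$ be the Ornstein--Uhlenbeck semigroup, with generator $n^{-1}\Delta-v\cdot\nabla$. If $f$ is $T$-Lipschitz, then so is $e^sU_sf$. Integration by parts gives
\[
\int f\,d(\mu-\gamma)=\int_0^\infty\!\!\int\ip{\nabla U_sf}{\nabla\phi}\,d\mu\,ds,
\]
and therefore
\begin{equation}\label{eq:stein}
\cW_T(\mu,\gamma)\le\int\|\nabla\phi\|_T\,d\mu .
\end{equation}
The same proof works on any subspace, with the gradient taken in that subspace.

Condition on $\omega,Y_0,\dots,Y_d$. This determines $H$ and $\tilde F$, and $g$ has conditional law proportional to $e^{n\phi}\gamma$, where
\[
\phi(v)=-\frac12\sum_j|Y_j-Q_j(v)|^2,\qquad \nabla\phi(g)=S_0+\dots+S_d .
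\]
Condition further on $P_Hg$, and put $a_0=\tilde F+P_Hg$, so that $g+\tilde F=a_0+P_H^\perp g$. Apply (\ref{eq:stein}) on $H^\perp$ and average. By (\ref{eq:scores}) and (\ref{eq:bracket}), replacing $P_H^\perp g$ with $P_H^\perp g'$ costs at most $\eta$ in the limit. Together with Propositions \ref{prop:lip} and \ref{prop:shift}, this gives
\begin{equation}\label{eq:seven}
\lim\E\,\cW_T\big(\Law(u\mid x),\Law(a_0+P_H^\perp g'\mid x)\big)\le7\eta
\end{equation}
for every sequence $T$ with bounded $w(T)$.

\subsection{Assembling the pieces}

Given $(a_0,H)$, the law of $a_0+P_H^\perp g'$ is a mixture of measures $\gamma_{(H^+,a)}$ with $H^+=H+\R a_0$. Here $\E|a|^2\le\E|a_0|^2+1$. This is bounded, because $\tilde F$ is bounded and (G1) bounds the second moment of the largest $|P_Hg|$ over the possible values of $H$. Replacing $a$ by $0$ when $|a|$ exceeds a large constant costs at most $\eta$. For each index, the $k$-slices form a compact set on which $\tau\mapsto\gamma_\tau$ is $\cW_B$-continuous. Rounding to finitely many slices therefore costs at most another $\eta$.

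\begin{proposition}\label{prop:core}
For every sequence of $C$-sources and every $\eta>0$, there are a constant $k$ and finitely valued random $k$-slices $\tau$, jointly distributed with $x$, such that
\[
\lim\E\,\cW_T\big(\Law(u\mid x),\E(\gamma_\tau\mid x)\big)\le\eta
\]
for every sequence $T\subset B$ with bounded $w(T)$. Neither $k$ nor $\tau$ depends on $T$.
\end{proposition}
\begin{proof}
Use (\ref{eq:seven}) and the two modifications above, starting from $\eta/9$.
\end{proof}

The main theorem is the uniform version of this statement.

\begin{theorem}\label{thm:main}
For every $C$ and $\eps$ there is $k$ such that the following holds for all $n,N$ and all $T\subset B$ with $w(T)\le C$.
\begin{itemize}
\item[(a)] If $\gamma(\cA)\ge e^{-Cn}$, there is a $k$-slice $(H,a)$ with
\[
\E\dist_T(a+P_H^\perp g,\ \cA)\le\eps .
\]
\item[(b)] If $(x,u)$ is a $C$-source, then on an extension of the probability space there are a finitely valued random $k$-slice $\tau$ and a random vector $y$ with
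\[
\Law(y\mid x,\tau)=\gamma_\tau,\qquad \E\|u-y\|_T\le\eps .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that (b) fails for some $C,\eps$. For each $i$, take a counterexample to (b) with $k=i$. Apply Proposition \ref{prop:core} to this sequence with $\eta=\eps/2$. For infinitely many $i$, and so for some $i$ larger than the resulting constant $k$, the mean distance in that proposition is below $\eps$. For such an $i$, couple $u$ optimally with a vector $y$ of law $\E(\gamma_\tau\mid x)$, given $x$. Then draw $\tau$ from its conditional law given $(x,y)$. This contradicts the choice of the counterexample.

For (a), apply (b) to $u\sim\gamma(\cdot\mid\cA)$ and keep the best value of $\tau$.
\end{proof}

Part (a) has a converse. If such a slice exists, then $\gamma_\tau(\cA^{2\eps})\ge1/2$. The event $|P_Hg-a|\le\eps$ is independent of $P_H^\perp g$, so $\gamma(\cA^{3\eps})\ge e^{-C'n}$ with $C'=C'(k,\eps)$. Up to enlargement, slices thus characterize the events that are only exponentially unlikely.

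Codimension of order $n$ is necessary. Take $N=n$, $T=B$, and $\cA=\frac12B$. On any slice $\E|y|\ge\sqrt{1-\dim H/n}-n^{-1/2}$, so accuracy $1/4$ requires $\dim H\ge n/3$ for large $n$.

The bound on $w(T)$ is also necessary. Take $T=B$ and $\cA=\{|v|\le\sqrt{N/n}-1\}$, and let $N\to\infty$ with $n,k$ fixed. By the central limit theorem, eventually $\gamma(\cA)\ge e^{-3n}$, while on every $k$-slice $\E|y|\ge\sqrt{N/n}-o(1)$.

\subsection{Handling likelihood ratios}

In Proposition \ref{prop:core} the set $T$ may be chosen after the slices. We use this freedom to compare densities. Assume now that $n\to\infty$, take $\eta,k,\tau$ from that proposition, and fix a sequence $T$ with bounded width. Fix $\delta\in(0,1)$ and put $\alpha=\sqrt{1-\delta^2}$.

If $y\sim\gamma_\tau$, then $z=\alpha y+\delta g'$ has the following density with respect to $\gamma$:
\begin{equation}\label{eq:lr}
\Lambda_\tau^\delta(v)=\delta^{-\dim H}\exp\Big(\frac n2|a|^2-\frac n{2\delta^2}|\alpha P_Hv-a|^2\Big)\le e^{bn},\qquad b=k\log\frac1\delta+\frac{k^2}2 .
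\end{equation}
For random $\tau$, the density of $z$ is $Z=\E\Lambda_\tau^\delta$. Draw $p=\lceil e^{(b+1)n}\rceil$ independent slices $\tau_i=(H_i,a_i)$ from the law of $\tau$, and set $\hat Z=p^{-1}\sum_i\Lambda_{\tau_i}^\delta$. Then $\E\int(\hat Z-Z)^2d\gamma\le e^{bn}/p\le e^{-n}$. Fix a sample that satisfies this bound. For it,
\begin{equation}\label{eq:sample}
\PP\big(Z(z)>2\hat Z(z)\big)\le2\int|Z-\hat Z|\,d\gamma\le2e^{-n/2}.
\end{equation}

Let $f=n^{-1}\log(1+\hat Z)$. The vector $s_i=n^{-1}\nabla\log\Lambda_{\tau_i}^\delta$ lies in $H_i$, and $\Lambda_{\tau_i}^\delta\le\exp(bn-n\delta^2|s_i|^2/2)$. Hence $\Lambda_{\tau_i}^\delta|s_i|\le R(1+\Lambda_{\tau_i}^\delta)$ for a constant $R$, and so
\[
|f(v)-f(v')|\le R\max_i|P_{H_i}(v-v')| .
\]
The seminorm
\[
h(v)=\min_{v=v_1+v_2}\Big(|v_1|+R\max_i|P_{H_i}v_2|\Big)
\]
is bounded by $|v|$, and $\E h(g)$ is bounded by (G1). Apply Proposition \ref{prop:core} to the seminorm $\max(h,\|\cdot\|_T)$ and couple as in Theorem \ref{thm:main}. Then $\lim\E\|u-y\|_T\le\eta$, and $h(y-u)\le\sqrt\eta$ with limiting probability at least $1-\sqrt\eta$.

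On this event write $y-u=v_1+v_2$ optimally, and put $v_0=\alpha v_1/\delta$. Then $|v_0|^2\le\eta/\delta^2$ and
\begin{equation}\label{eq:move}
f(z)\le f\big(\alpha u+\delta(g'+v_0)\big)+\sqrt\eta .
\end{equation}
Translating $g'$ gives
\begin{equation}\label{eq:shift}
\E_{g'}\Big[e^{nf(\alpha u+\delta(g'+v_0))}\,e^{-n\ip{v_0}{g'}-n|v_0|^2/2}\Big]=1+\E_{g'}\hat Z(\alpha u+\delta g')=:2Z^*(u).
\end{equation}
By the semigroup property, $Z^*$ is a finite mixture of densities (\ref{eq:lr}), with $\sqrt{1-\alpha^4}$ in place of $\delta$. The constant term corresponds to $H=\{0\}$.

Apply Markov's inequality to (\ref{eq:shift}), and note that $\ip{v_0}{g'}\to0$ in probability. With (\ref{eq:sample}) and (\ref{eq:move}), we obtain
\begin{equation}\label{eq:transfer}
\lim\PP\big(Z(z)\le e^{\rho n}Z^*(u)\big)\ge1-\sqrt\eta,\qquad \rho=2\sqrt\eta+\eta/\delta^2 .
\end{equation}
The number $\rho$ does not depend on $k$. Read as an upper bound on $Z$, inequality (\ref{eq:transfer}) gives quiet planting.

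\begin{theorem}\label{thm:quiet}
For every $C$ and $\eps$ there is $k$ such that the following holds whenever $n\ge k$ and $w(T)\le C$. Let $u\sim\gamma$, and let $x$ be jointly distributed with $u$ and take at most $e^{Cn}$ values. Then $\tau$ and $y$ in Theorem \ref{thm:main}(b) can be chosen so that, in addition, every event $\cA$ satisfies
\[
\PP\big(\sqrt{1-\eps^2}\,y+\eps g'\in\cA\big)\le e^{\eps n}\gamma(\cA)+\eps .
\]
\end{theorem}
\begin{proof}
As in Theorem \ref{thm:main}, take a sequence of counterexamples, now with $n\to\infty$. Let $\delta=\eps$ and choose $\eta$ with $\rho\le\eps/2$. Since $\E Z^*(u)=1$, we have $Z^*(u)\le e^{\eps n/2}$ with probability tending to one. By (\ref{eq:transfer}), $\lim\PP(Z(z)>e^{\eps n})\le\sqrt\eta<\eps$. Finally, $\PP(z\in\cA,\ Z(z)\le e^{\eps n})\le e^{\eps n}\gamma(\cA)$ for every $\cA$. This is a contradiction.
\end{proof}

Read as a lower bound on $Z^*$, the same inequality gives a cover. A \emph{$k$-cylinder} is a set $\{v:|P_Hv-a|\le s\}$ with $\dim H\le kn$, $a\in H$, and $s\ge0$.

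\begin{theorem}\label{thm:cover}
For every $C$ and $\eps$ there is $k$ such that the following holds whenever $n\ge k$ and $w(T)\le C$. For every event $\cA$ there are finitely many $k$-cylinders $\cB_i$ with
\[
\gamma\Big(\cA\setminus\bigcup_i\cB_i\Big)\le e^{-Cn},\qquad \sum_i\gamma(\cB_i)\le e^{\eps n}\gamma(\cA^\eps).
\]
\end{theorem}
\begin{proof}
Suppose that $\gamma(\cA)\ge e^{-Cn}$, and put $\theta=e^{-\eps n/2}/\gamma(\cA^\eps)$. We first show that, for a suitable $k$, some finite mixture $Z^*$ of densities (\ref{eq:lr}) of $k$-slices satisfies
\begin{equation}\label{eq:half}
\gamma(Z^*\ge\theta\mid\cA)\ge1/2 .
\end{equation}
Take a sequence of counterexamples and let $u\sim\gamma(\cdot\mid\cA)$. By (G1) and the Gibbs variational principle, $\E\|u\|_T\le C+\sqrt{2C}$. Hence
\[
\lim\E\|z-u\|_T\le\eta+\delta(2C+\sqrt{2C}).
\]
Choose $\delta$, and then $\eta\le0.01$, so that this is at most $\eps/10$ and $\rho\le\eps/3$. Then $z\in\cA^\eps$ with limiting probability at least $0.9$. Since $Z$ is the density of $z$,
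\[
\PP\big(z\in\cA^\eps,\ Z(z)\le0.1/\gamma(\cA^\eps)\big)\le0.1 .
\]
By (\ref{eq:transfer}), $Z^*(u)\ge0.1\,e^{-\eps n/3}/\gamma(\cA^\eps)$ with limiting probability at least $0.7$. This contradiction proves (\ref{eq:half}).

Write $Z^*=\sum_jp_j\Lambda_j$. The sets $\{\Lambda_j\ge s\}$, for $0<s\le\max\Lambda_j$, are $k$-cylinders. Select them by a Poisson process with intensity $\theta^{-1}p_j\,ds$. The total probability $\Sigma$ of the selected cylinders has mean $1/\theta$. A point $v$ is covered with probability $1-e^{-Z^*(v)/\theta}$, so the covered fraction $\Phi$ of $\cA$ has mean at least $0.3$. Some realization therefore has $\Phi-\theta\Sigma/10\ge0.2$. For it, $\Phi\ge0.2$ and $\Sigma\le8/\theta$.

Repeat this on the uncovered part of $\cA$ as long as its probability exceeds $e^{-Cn}$. The neighborhood of that part lies in $\cA^\eps$, and at most $\lceil5Cn\rceil$ rounds are needed. The total probability of all the cylinders is at most $8\lceil5Cn\rceil e^{\eps n/2}\gamma(\cA^\eps)$, which is enough once $k$ is large.
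\end{proof}

\section{Bilinearly and multilinearly indexed processes}\label{sec:tensor}

Fix $p\ge2$ and let $\R^N=\R^{n_1}\otimes\dots\otimes\R^{n_p}$ with all $n_i\le n$. Let $T$ be the set of tensor products of unit vectors. Then $\|\cdot\|_T$ is the injective norm, which for $p=2$ is the operator norm. A net argument bounds $w(T)$ in terms of $p$ alone. For subspaces $V_i\subset\R^{n_i}$ put
\[
H_V=\sum_{i=1}^pV_1\otimes\dots\otimes V_{i-1}\otimes\R^{n_i}\otimes V_{i+1}\otimes\dots\otimes V_p .
\]
A \emph{$k$-frame} is a pair $(H_V,A)$ with $A\in H_V$ and all $\dim V_i\le k$. Its measure is defined as for a slice, and prescribes the contractions of the tensor against $p-1$ vectors from the spaces $V_i$. For $p=2$ it is the law of $A+\Pi_1G\Pi_2$ with $\Pi_i=P_{V_i}^\perp$. We show that every $k$-slice $(H,a)$ is close to a mixture of frames.

\subsection{Choosing the vectors}

Let $M=\xi a+P_Hg$, where $\xi$ is an independent standard normal scalar. Then $\E|M|^2\le b:=k^2+k$. Write $M_{(i)}$ for the matrix whose rows are indexed by the $i$-th factor and whose columns are indexed by the others. For $\kappa\in(0,1)$, let $V_i$ be spanned by the eigenvectors of $\E M_{(i)}M_{(i)}^T$ with eigenvalue above $\kappa$. Then $\dim V_i\le b/\kappa$.

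The tensor $P_{H_V}^\perp M$ is a sum of at most $2^p$ pieces. Each is obtained by applying $P_{V_i}$ or $P_{V_i}^\perp$ in every factor, with the latter in at least two factors. Let $M'$ be one piece, and say these factors are the first and second. Then $\E M'_{(i)}M_{(i)}'^T\preceq\kappa I$ for $i=1,2$.

Let $(\lambda_j,e_j)$ be the eigenvalues and orthonormal eigenvectors of $\E M_{(1)}'^TM'_{(1)}$. Then $M'=\sum_jv_j\otimes e_j$, with $\E\ip{v_j}{v_{j'}}=\lambda_j\mathbf 1_{j=j'}$. Consequently
\[
\sum_j\lambda_j\,e_{j(2)}e_{j(2)}^T=\E M'_{(2)}M_{(2)}'^T\preceq\kappa I,
\]
so each term has $\E\|v_j\otimes e_j\|_T\le\sqrt\kappa$. At most $b\kappa^{-1/4}$ eigenvalues exceed $\kappa^{1/4}$, and their terms contribute at most $b\kappa^{1/4}$.

The remaining terms form a centered Gaussian matrix $R$ with $\E RR^T\preceq\kappa I$ and $\E R^TR\preceq\kappa^{1/4}I$. Wick's formula, with the Cauchy--Schwarz inequality for the crossing pairing, gives
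\[
\E\|R\|_{\rm op}^4\le\E\tr\big((RR^T)^2\big)\le\tr\big((\E RR^T)^2\big)+2\tr\big((\E R^TR)^2\big)\le3b\kappa^{1/4}.
\]
Thus $\E\|P_{H_V}^\perp M\|_T\to0$ uniformly as $\kappa\to0$. By Jensen's inequality, for any $\eta>0$ a small $\kappa=\kappa(k,p,\eta)$ gives
\begin{equation}\label{eq:V}
\|P_{H_V}^\perp a\|_T\le\eta,\qquad \E\|P_{H_V}^\perp P_Hg\|_T\le\eta .
\end{equation}

\subsection{Resampling outside the frame}

Let $\sigma\in(0,1)$ and $Y=P_H(g+\sigma g')$. Then
\[
a+P_H^\perp g=P_{H_V}(a-Y+g)+P_{H_V}^\perp g+P_{H_V}^\perp(a-Y)+\sigma P_Hg' .
\]
By (\ref{eq:V}), the last two terms have total mean norm at most $3\eta+\sigma\sqrt k$. Condition on $Y$ and $P_{H_V}g$, which determine the first term. Apply (\ref{eq:stein}) on $H_V^\perp$ with $\phi(v)=-|Y-P_Hv|^2/(2\sigma^2)$. Since $\nabla\phi(g)=\sigma^{-1}P_Hg'$, the second term can be replaced by a fresh copy at cost $\eta/\sigma$. With $\sigma=\sqrt\eta$, the slice is within $3\eta+(1+\sqrt k)\sqrt\eta$ of a mixture of frames in $\cW_T$.

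\begin{theorem}\label{thm:tensor}
For tensors of order $p\ge2$ with all sides at most $n$, and for the injective norm, both parts of Theorem \ref{thm:main} hold with $k$-frames in place of $k$-slices, where $k=k(C,\eps,p)$. In particular, (\ref{eq:intro}) holds.
\end{theorem}
\begin{proof}
Increase $C$ so that $w(T)\le C$, and apply Theorem \ref{thm:main}(b) with accuracy $\eps/2$. Replace each slice by a mixture of frames within $\eps/4$, as above, and then by a finite mixture within a further $\eps/4$. Part (a) follows from (b) as before.
\end{proof}

\section{Several examples}\label{sec:ex}

\subsection{A local-to-global comparison principle}

Sums, maxima and minima can be nested in any order, and the resulting values need not be convex or concave in the disorder. Theorem \ref{thm:cover} compares all $T$-Lipschitz values at once, from both sides, using low-dimensional marginals.

\begin{corollary}\label{cor:comp}
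For every $C$ and $\eps$ there is $k$ such that the following holds whenever $n\ge k$ and $w(T)\le C$. Let $\mu$ be a probability measure with $d\mu/d\gamma\le e^{Cn}$. Suppose that its projection onto every subspace of dimension at most $kn$ has density at most $e^{\delta n}$ with respect to the projection of $\gamma$. Then
\[
\cW_T(\mu,\gamma)\le\sqrt{2\delta}+\eps .
\]
\end{corollary}
\begin{proof}
Let $f$ be $T$-Lipschitz with $\E f(g)=0$. For small $\eta>0$, let $s=\sqrt{2\delta+4\eta}+\eta$ and $\cA=\{f\ge s\}$. By (G1), $\gamma(\cA^\eta)\le e^{-(\delta+2\eta)n}$. Apply Theorem \ref{thm:cover} with $C+1$ and $\eta$ to get
\[
\mu(\cA)\le e^{Cn}e^{-(C+1)n}+e^{\delta n}\sum_i\gamma(\cB_i)\le2e^{-\eta n}.
\]
By (G1) and the Gibbs variational principle, $\int f^2d\mu\le4(C+1)$. Hence $\int f\,d\mu\le s+(8(C+1)e^{-\eta n})^{1/2}$. Take $\eta$ small and then $k$ large.
\end{proof}

\subsection{Minmax problems of any depth}

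Let $w(T)\le C$, and let $X_1,\dots,X_r$ be nonempty sets with at most $e^{Cn}$ elements each. Let $f(x_1,\dots,x_r;v)$ be $T$-Lipschitz in $v$. Define
\[
f_r=f,\qquad f_{j-1}=\mathop{\rm opt}_{x_j\in X_j}f_j,
\]
where each opt is a maximum or a minimum.

The decoupled game is played on slices. Take $k$ from Theorem \ref{thm:main}, and set $U_r(x_1,\dots,x_r;\tau)=\int f\,d\gamma_\tau$. If $f$ is affine in $v$, this is simply $f(x_1,\dots,x_r;a)$. For a $(j-1)k$-slice $\tau$ set
\[
U_{j-1}(x_1,\dots,x_{j-1};\tau)=\mathop{\rm opt}\,\E\,U_j(x_1,\dots,x_j;\tau').
\]
Here the supremum or infimum runs over finitely supported laws of a move $x_j$ and a $jk$-slice $\tau'$ such that $\cW_T(\E\gamma_{\tau'},\gamma_\tau)\le\eps$. In this game no player sees a realization of $g$.

\begin{corollary}\label{cor:game}
Under these assumptions, $|U_0(\tau_0)-\E f_0(g)|\le r\eps$, where $\tau_0=(\{0\},0)$.
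\end{corollary}
\begin{proof}
Every $f_j$ is $T$-Lipschitz. We prove $|U_j-\int f_j\,d\gamma_\tau|\le(r-j)\eps$ by downward induction. Consider a maximum, the other case being symmetric. Every admissible law of $(x_j,\tau')$ satisfies
\[
\E\int f_j\,d\gamma_{\tau'}\le\E\int f_{j-1}\,d\gamma_{\tau'}\le\int f_{j-1}\,d\gamma_\tau+\eps .
\]
Conversely, let $\tau=(H,a)$. Apply Theorem \ref{thm:main}(b) in $H^\perp$, with $x_j$ the optimal move and with the set $P_H^\perp T$, whose width is at most $C$ by (G2). This gives an admissible law for which the left side is at least $\int f_{j-1}\,d\gamma_\tau-\eps$.
\end{proof}

\subsection{Hopfield models, Little models, and perceptrons}

Let $G$ be a matrix with sides at most $n$ and independent $\mathcal N(0,1/n)$ entries. For finite subsets $\mathcal X,\mathcal Y$ of the unit balls, the free energy studied in \cite{St1} is, without its auxiliary scalar Gaussians,
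\[
f(G)=\frac1{\beta|s|\sqrt n}\log\sum_{x\in\mathcal X}\Big(\sum_{y\in\mathcal Y}e^{\beta\sqrt n\,y^TGx}\Big)^s .
\]
It is $1$-Lipschitz in operator norm for all $\beta>0$ and $s\ne0$. Fix $t>\eps$. By Theorem \ref{thm:cover} and (G1), for $n\ge k$ the event $\{|f-\E f|\ge t\}$ is covered, apart from probability $e^{-Cn}$, by $k$-cylinders of total probability at most $2\exp(\eps n-(t-\eps)^2n/2)$. Both tails therefore have first-moment witnesses, however close $t$ is to zero.

For the ground states, let $\mathcal X,\mathcal Y$ be nonempty compact subsets of the unit balls and let $s=\pm1$. Cubes, spheres and spherical orthants give the Hopfield, Little and perceptron examples of \cite{St1}. Uniformly over all such sets,
\begin{equation}\label{eq:ground}
\Big|\,\E\max_{x\in\mathcal X}s\max_{y\in\mathcal Y}y^TGx-\sup\E\,s\max_{y\in\mathcal Y}y^TAx\,\Big|\le2\eps .
\end{equation}
The supremum runs over joint laws of a point $x\in\mathcal X$ and a $k(\eps)$-frame $(A,\Pi_1,\Pi_2)$, drawn independently of $G$, subject to two conditions. First, $\Pi_2x=0$. Second, the law of $A+\Pi_1G\Pi_2$ is within $\eps$ of that of $G$ in the operator norm transport distance.

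To see this, note that $(A+\Pi_1G\Pi_2)x=Ax$, so the supremum exceeds the first term by at most $\eps$. For the other direction, replace $\mathcal X$ by an $\eps/2$-net, which costs at most $\eps$ because $\E\|G\|_{\rm op}\le2$. Apply Theorem \ref{thm:tensor} to the optimal $x$ in the net. Then add $x$ to $V_2$, which only splits each frame into a mixture of finer frames. This proves (\ref{eq:ground}).

\section{Conclusion}

For a Gaussian process with variances at most $1/n$ and bounded expected supremum norm, any $O(n)$ bits of information have, to any fixed accuracy, the same effect as prescribing $O(n)$ linear functionals. For matrices and tensors of fixed order with sides at most $n$, those functionals can be boundedly many products with vectors. Quiet planting and union bounds on such functionals are then exact, up to the errors in Theorems \ref{thm:quiet} and \ref{thm:cover}.

The proof uses compactness and gives no explicit bound on $k$. Whether $k$ can be polynomial in $C$ and $1/\eps$ is left open. So is the question of removing the exceptional set in Theorem \ref{thm:cover} for the upper tail of a maximum over $e^{Cn}$ points.

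\end{document}
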